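# Total variation Bernstein-von Mises theorems for the renewal function over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior law of the renewal function $M$ under a Dirichlet process prior. For any sample and any horizon $t$ at which an explicit Lyapunov ratio is at most $1/5$, the total variation distance of the posterior law of $M(t)$ from a Gaussian law is bounded by that ratio, times an absolute constant and a factor measuring the degeneracy of the variance. Suppose further that the data are i.i.d. and not constant, that the prior guess has a finite fourth moment, and that the horizons $t_n$ exceed a fixed threshold. Then the posterior law of $M(t_n)$ is asymptotically Gaussian if and only if $\max_i(X_i\wedge t_n)^2/\sum_i(X_i\wedge t_n)^2\to0$. The approximation holds uniformly over these horizons, in probability, exactly when the sampling law is attracted to the normal law, and it has rate $n^{-1/2}$ when that law has a finite fourth moment. A Brownian bridge approximation of the whole path is also proved, with a weaker bound containing logarithmic factors.

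**Key words and phrases.** Renewal function, Dirichlet process, Bernstein-von Mises theorem, total variation, Stein's method, heavy tails.

**AMS subject classifications.** 62G20, 62F15, 60K05, 60F05.

## 1 Introduction and motivation

Forecasts of failures, insurance claims or network requests are often needed for periods much longer than a typical time between two events. In several of these applications the times between events also have heavy tails. One would then like to know how far into the future a Gaussian approximation to the posterior can be used, and with what error.

Let $X_1,X_2,\ldots$ be non-negative times between events, i.i.d. with law $F$ conditionally on $F$. Given $F$, the mean number of events in $[0,t]$ is the renewal function

$$M(t)=\sum_{k=1}^\infty F^{*k}(t),\tag{1}$$

where $*$ stands for convolution. Its posterior mean is the predicted number of events in a period of length $t$ starting at the last observed event.

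Conti and Muliere (n.d., Proposition 5) proved a Bernstein-von Mises theorem for (1) under a Dirichlet process prior. If the true law $F_0$ is continuous and $F_0(b)<1$, the centred posterior process, multiplied by $\sqrt n$, converges weakly in $D[0,b]$ to a Gaussian process. The horizon $b$ is fixed, and no rate is given. Frequentist limit theorems are in Frees (1986), Harel *et al.* (1995) and Grübel and Pitts (1993); the last paper covers an unbounded time axis, in weighted norms and under moment conditions. Estimators intended for heavy tails are studied by Markovich and Krieger (2006) and Necir *et al.* (2010). For the Dirichlet posterior itself, strong approximations are due to Lo (1987) and Ray and van der Vaart (2021). We know of no earlier total variation bound for the posterior law of (1), nor of a description of the horizons at which that law is asymptotically Gaussian.

In this paper both are obtained. Proposition 1 is a total variation bound for a fixed sample, with a constant that does not depend on the horizon, the data or the prior. Proposition 4 shows that asymptotic normality is equivalent to the vanishing of

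$$q_n(t)=\frac{\max_{i\le n}(X_i\wedge t)^2}{\sum_{i\le n}(X_i\wedge t)^2}.\tag{2}$$

This equivalence requires that $F_0$ is not a point mass, that the prior guess has a finite fourth moment, and that $t$ exceeds a threshold depending on $F_0$. No moment, continuity or non-lattice condition is placed on $F_0$. A bound for the whole path (Proposition 2) allows growing horizons, and contains the theorem of Conti and Muliere as a special case (Proposition 3).

In the usual expansion of (1), every convolution costs a factor $1+M(t)$, which is too much when $t$ is large. We use Wald's identities to obtain distribution-free bounds on the first two derivatives of $F\mapsto M(t)$, and insert them into Stein's method. This last step follows the idea of second order Poincaré inequalities (Chatterjee (2009)). Stein's method was recently applied to semiparametric Bernstein-von Mises theorems by Rosa (2026), for other models and in the bounded Lipschitz distance.

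The plan is the following. Section 2 collects properties of the posterior, and Section 3 contains the renewal estimates. Bounds for a fixed sample are proved in Section 4, and large-sample results in Section 5. Section 6 comments on their use and their limits.

## 2 Prior and posterior distributions

A measure and its distribution function are denoted by the same letter, and $Fg=\int g\,dF$. The symbol $\lesssim$ means inequality up to an absolute constant.

The prior is the Dirichlet process $\mathcal D(a,\pi)$, with $a>0$ and $\pi$ a law on $[0,\infty)$. The posterior is $\mathcal D(\theta,G)$ (Ferguson (1973)), where

$$\theta=a+n,\qquad \alpha=a\pi+\sum_{i=1}^n\delta_{X_i},\qquad G=\alpha/\theta .$$

We assume $G\ne\delta_0$, and write $\widetilde M_n$ for the renewal function of the predictive law $G$. Posterior expectation is denoted by $E$. Posterior expectation after one more observation, equal to $x$, is denoted by $E_x$.

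Fix $t>0$ and put $y=y(x)=x\wedge t$. For a law $F\neq\delta_0$ on $[0,\infty)$ let

$$m_j(F)=Fy^j,\qquad \nu(F)=\frac t{m_1(F)},\qquad \kappa(F)=\frac{m_2(F)}{m_1(F)^2},$$

so that $1\le\kappa(F)\le\nu(F)$. Except in Section 3, these symbols refer to $G$ when the argument is omitted. Define positive numbers $\varepsilon,\mu,\lambda,\rho,w$ by

$$\varepsilon^2=\frac{m_2}{\theta m_1^2},\quad \mu^2=\frac{m_3}{\theta m_1m_2},\quad \lambda^2=\frac{m_4}{\theta m_2^2},\quad \rho^2=\frac{t^2}{\theta m_2},\quad w=\nu\varepsilon.\tag{3}$$

The two important ones are the Lyapunov ratio $\lambda=\alpha(y^4)^{1/2}/\alpha(y^2)$ and $w$, the natural scale of the posterior fluctuations of $M(t)$. Since $m_{j+1}/m_j$ is non-decreasing in $j$ and at most $t$,

$$\theta^{-1/2}\le\varepsilon\le\mu\le\lambda\le\rho,\qquad \mu^2\le\varepsilon\lambda,\qquad \frac{m_3}{tm_2}\le\frac\lambda\rho .\tag{4}$$

We will also use the identities

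$$\frac{t^2m_2}{m_1^4}=\theta w^2,\qquad \frac{t^2m_3}{m_1^5}=\theta^2w^2\mu^2,\qquad \nu^2=\theta w\rho,\qquad \kappa=\frac w\rho=\theta\varepsilon^2.\tag{5}$$

The next four relations are known; see Flint and Torrisi (2023) and Last and Picker (2026) for the calculus of the Dirichlet process. First, conjugacy gives

$$E\int\phi(F,x)\,F(dx)=\int E_x\phi(F,x)\,G(dx).\tag{6}$$

Call $\phi'(F;\cdot)$ a gradient of $\phi$ if the derivative of $\phi$ at $F$, in the direction of a difference $H$ of two laws, is $H\phi'(F;\cdot)$. Under $E_x$ one may write $F=(1-\beta)F'+\beta\delta_x$, with independent $F'\sim\mathcal D(\theta,G)$ and $\beta\sim\mathrm{Beta}(1,\theta)$. Applying $E[k(\beta)-k(0)]=\theta^{-1}E[(1-\beta)k'(\beta)]$ along the segment from $F'$ to $\delta_x$, we get

$$E_x\phi-E\phi=\theta^{-1}E_x\big[\phi'(F;x)-F\phi'(F;\cdot)\big].\tag{7}$$

Combining (6) and (7),

$$E\int\phi(F,x)\,(F-G)(dx)=\frac1\theta E\int\big[\phi'(F,x;x)-F\phi'(F,x;\cdot)\big]F(dx).\tag{8}$$

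Finally, the Poincaré inequality (Stannat (2000)) states that

$$\operatorname{Var}\phi(F)\le\theta^{-1}E\operatorname{Var}_F\phi'(F;\cdot),\tag{9}$$

where $\operatorname{Var}_Fg=Fg^2-(Fg)^2$. It holds for polynomials in finitely many probabilities $F(A_i)$. Approximation by step functions extends it to finite sums of integrals $\int g\,dF^{\otimes k}$ with bounded measurable $g$.

**Lemma 1** *If $\varepsilon\le1/5$, then for $p=1,\ldots,12$, $j\ge1$ and $x\ge0$,*

$$Em_1(F)^{-p}+E_xm_1(F)^{-p}\lesssim m_1^{-p},\qquad E[m_j(F)m_1(F)^{-p}]\lesssim m_jm_1^{-p}.$$

**Proof** Write $F=\Gamma/\Gamma(1)$, where $\Gamma$ is a gamma random measure with shape $\alpha$. Its total mass $\Gamma(1)$ is independent of $F$. For $r>0$ the function $z\mapsto z^{-1}\log(1+rz)$ is convex. Jensen's inequality under $y\,dG/m_1$ gives

$$Ee^{-r\Gamma(y)}=e^{-\alpha(\log(1+ry))}\le(1+rm_2/m_1)^{-1/\varepsilon^2}.$$

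The right side is the Laplace transform of a gamma law with mean $\theta m_1$ and shape $\varepsilon^{-2}\ge2p$. Integrating against $r^{p-1}dr$ yields $E\Gamma(y)^{-p}\le 2^p(\theta m_1)^{-p}$. Since $E\Gamma(1)^{-p}\ge\theta^{-p}$, independence gives $Em_1(F)^{-p}\le(2/m_1)^p$. Under $E_x$, the variable $\Gamma(y)$ is stochastically larger and $\Gamma(1)$ has mean $\theta+1\le2\theta$, so the same argument applies. The last inequality follows from (6). □

## 3 Distribution-free bounds for the renewal function

In this section $F\ne\delta_0$ is a fixed law on $[0,\infty)$. The symbols $m_j,\nu,\kappa$ and all norms refer to $F$, and expectations refer to i.i.d. variables $\xi_i$ with law $F$ and partial sums $S_k$. Let $U=\sum_{k\ge0}F^{*k}$, so that $U=1+M$ on $[0,\infty)$ and $U=0$ on $(-\infty,0)$.

For $0\le u\le t$ put

$$\tau=\min\{k:S_k>u\},\qquad Z_k=\sum_{i\le k}(y(\xi_i)-m_1),\qquad O=\sum_{i\le\tau}y(\xi_i)-u.$$

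Then $E\tau=U(u)$, $0\le O\le y(\xi_\tau)$, and

$$m_1\tau=u+O-Z_\tau.\tag{10}$$

By Lorden (1970), the sums of the $y(\xi_i)$ overshoot any level by at most $m_2/m_1$ on average. They do not exceed $u$ before time $\tau$. Hence Wald's identity gives

$$u/m_1\le U(u)\le u/m_1+\kappa\le2\nu.\tag{11}$$

The sequence $P(\tau>k)$ is submultiplicative, so $\tau$ has all moments and $E\tau^2\lesssim\nu^2$.

Write $\Delta_xf(u)=f(u)-f(u-x)$. Termwise differentiation shows that $F\mapsto U^{*j}(u)$ has gradient $-j\Delta_xU^{*(j+1)}(u)$. Put

$$h_u(x)=\Delta_xU^{*2}(u),\qquad K_u(x,x')=2\Delta_x\Delta_{x'}U^{*3}(u).$$

Thus $M(u)$ has gradient $-h_u$, and $h_u(x)$ has gradient $-K_u(x,\cdot)$. From $U*(\delta_0-F)=\delta_0$ we obtain

$$Fh_u=U(u),\qquad FK_u(x,\cdot)=2h_u(x).\tag{12}$$

Let $\omega(x)=\sup_{u\le t}\Delta_xU(u)$. Subadditivity of $U$ gives $\omega(x)\le U(y(x))$. A step of size at least $x$ leaves the window $(u-x,u]$, so also $\omega(x)\le1/F([x,\infty))$, whence $F\{\omega>r\}\le1/r$. Therefore

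$$0\le\Delta_xU^{*(j+1)}(u)\le(2\nu)^j\omega(x),\qquad \omega\le\min\{2\nu,\ y/m_1+\kappa\},\qquad F\omega\le1+\log(2\nu).\tag{13}$$

The main estimate of this section is part (iii) of the following lemma.

**Lemma 2** *For $0\le u\le t$:*

(i) $\|h_u-uy/m_1^2\|_2^2\lesssim tm_3/m_1^4$;

(ii) $\|h_u\|_2^2\lesssim t^2m_2/m_1^4$ *and* $\|h_u\|_4^4\lesssim t^4m_4/m_1^8$;

(iii) $\|K_u\|^2_{L^2(F\otimes F)}\lesssim t^2m_3/m_1^5$.

**Proof** Since $P(\xi_\tau\in dx)=\Delta_xU(u)F(dx)$, (13) gives

$$EO^2\le m_3/m_1+\kappa m_2\le2m_3/m_1.$$

Let $g$ be bounded with $Fg=0$, and let $A_k=\sum_{i\le k}g(\xi_i)$. From $U^{*2}=\sum_{k\ge1}kF^{*(k-1)}$, symmetry and optional stopping,

$$-F(gh_u)=\sum_{k\ge1}kE[g(\xi_1);S_k\le u]=\sum_{k\ge0}E[A_k;\tau>k]=E[\tau A_\tau].\tag{14}$$

Insert (10), and use $EA_\tau=0$, $E[Z_\tau A_\tau]=U(u)F(gy)$ and $EA_\tau^2=U(u)\|g\|_2^2$. This gives

$$\big|F\big(g\,(h_u-U(u)y/m_1)\big)\big|=|E[OA_\tau]|/m_1\le2(tm_3/m_1^4)^{1/2}\|g\|_2.$$

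By (12) we may take $g=h_u-U(u)y/m_1$. By (11), replacing $U(u)$ with $u/m_1$ changes this function by a term of squared norm at most $\kappa^3\le tm_3/m_1^4$. This proves (i), and the first part of (ii) follows from $m_3\le tm_2$. By (13), $h_u\le4\nu\max\{y/m_1,\kappa\}$, so

$$h_u^4\le(4\nu y/m_1)^4+(4\nu\kappa)^2h_u^2.$$

The second part of (ii) follows, because $\kappa^3\le m_4/m_1^4$.

For (iii), let now

$$g(x,x')=K_u(x,x')-2h_u(x)-2h_u(x')+2U(u).$$

This kernel is bounded, symmetric and centred in each variable. Hence $Q_k=\sum_{i\ne j\le k}g(\xi_i,\xi_j)$ is a martingale. Since $2U^{*3}=\sum_{k\ge2}k(k-1)F^{*(k-2)}$, the argument for (14) gives

$$\|g\|_2^2=\iint gK_u\,dF\,dF=E[\tau Q_\tau]=\frac{E[OQ_\tau]-E[Z_\tau Q_\tau]}{m_1}.\tag{15}$$

Put $A_k^x=\sum_{i\le k}g(\xi_i,x)$. Split this sum into two halves. On $\{\tau>k\}$ the $\xi_i$ in either half add up to at most $u$, and the halves are independent. Thus

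$$E[(A_k^x)^2;\tau>k]\le2k\|g(\cdot,x)\|_2^2\,P(\tau>\lfloor k/2\rfloor),$$

and consequently

$$EQ_\tau^2=4\sum_{k\ge0}\int E[(A_k^x)^2;\tau>k]\,F(dx)\lesssim\nu^2\|g\|_2^2.$$

Next, let $g_1(x)=\int g(x,x')y(x')F(dx')$. This function is centred, and $\|g_1\|_2\le m_2^{1/2}\|g\|_2$. Summing the conditional covariances of the increments and using (14),

$$E[Z_\tau Q_\tau]=2\sum_{k\ge0}E\Big[\sum_{i\le k}g_1(\xi_i);\tau>k\Big]=-2F(g_1h_u).$$

By (ii), its absolute value is $\lesssim m_1\nu\kappa\|g\|_2$. Now (15) yields $\|g\|_2\lesssim\nu(m_3/m_1^3)^{1/2}+\nu\kappa$. Since $\|K_u-g\|_2\lesssim\nu\kappa^{1/2}$ and $1\le\kappa^2\le m_3/m_1^3$, part (iii) is proved. □

Two further estimates are needed. The first keeps the posterior variance from degenerating, and the second controls the difference between $EM$ and $\widetilde M_n$.

**Lemma 3** *We have $F(yh_t)\gtrsim t\kappa$, and $h_t(x)\ge\frac\nu2\big(\frac{y(x)}{2m_1}-\kappa\big)$ for every $x$.*

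**Proof** The second claim follows from (11) and $h_t(x)\ge\int_{[0,t/2]}\Delta_{y/2}U(t-z)\,U(dz)$.

For the first, take $u=t$, and let $z$ be a median of $\zeta=t-S_{\tau-1}$. We have

$$h_t(x)=\sum_{k\ge0}(k+1)P(t-x<S_k\le t),$$

so $F(yh_t)=E[\tau y(\xi_\tau)]\ge E[\tau\zeta]$. Markov's inequality for the sums of the $y(\xi_i)$ gives $P(\tau\le\nu/8)\le1/8$. Hence $F(yh_t)\gtrsim\nu z$.

Now fix $x$ with $y=y(x)>2z$, and let $j=\lfloor y/(16m_1)\rfloor\le\nu/16$. Again by Markov's inequality, $P(S_j\ge y/2)\le1/8$. So the event $\{\zeta\le z,\ \tau>\nu/8,\ S_j<y/2\}$ has probability at least $1/4$. Reversing the order of $\xi_1,\ldots,\xi_{\tau-1}$ preserves the law of the sequence and the values of $\tau$ and $\zeta$. Therefore, with probability at least $1/4$, we have $\tau>\nu/8$ and all of $S_{\tau-1-j},\ldots,S_{\tau-1}$ lie in $(t-x,t]$. It follows that $h_t(x)\ge(j+1)\nu/64\gtrsim\nu y/m_1$.

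Combining the two bounds, and using $\int_{y\le2z}y^2dF\le2zm_1$,

$$F(yh_t)\gtrsim\frac\nu{m_1}\Big(2zm_1+\int_{y>2z}y^2\,dF\Big)\ge\frac{\nu m_2}{m_1}=t\kappa.\qquad\square$$

**Lemma 4** *For $0\le u\le t$ and $0<\delta\le1$,*

$$\int|K_u(x,x)|\,F(dx)\lesssim\delta\nu^2\log(e\nu)+\big(\delta^{-1}\log(e\nu)\big)^{1/2}\|K_u\|_2.$$

**Proof** The function $f(x)=\Delta_xU^{*3}(u)+\Delta_{2x}U^{*3}(u)$ is a sum of two non-decreasing functions. Since $x+x'$ lies between $2x$ and $2x'$,

$$|K_u(x,x)-K_u(x,x')|\le2|f(x)-f(x')|.$$

By (13) and $\omega(2x)\le2\omega(x)$, we have $f\lesssim\nu^3$ and $Ff\lesssim\nu^2\log(e\nu)$. Partition $[0,\infty)$ into the cells $\{(1+\delta)^i\le1+f/\nu^2<(1+\delta)^{i+1}\}$. The number of non-empty cells is $\lesssim\delta^{-1}\log(e\nu)$. If $I$ is a cell with $F(I)>0$, averaging over $x'\in I$ gives

$$\int_I|K_u(x,x)|\,F(dx)\le\|K_u1_{I\times I}\|_2+2\delta\int_I(\nu^2+f)\,dF.$$

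Sum over the cells and apply the Cauchy-Schwarz inequality. □

## 4 Gaussian approximation for a fixed sample

From now on $F$ has the posterior law, and $U,h_u,K_u$ are computed from $F$. Their values at $G$ carry a tilde, and norms refer to $G$ unless otherwise indicated. The series used below, and those of their gradients, are dominated by constant multiples of powers of $U(t)\le2\nu(F)$ of order at most four. When $\varepsilon\le1/5$, Lemma 1 and dominated convergence therefore justify the use of (7)-(9).

Let $\eta$ be a signed measure on $[0,t]$ with total variation at most one, and put

$$T=\int M\,d\eta,\qquad s^2=\operatorname{Var}T,\qquad h=\int h_u\,\eta(du).$$

The case $\eta=\delta_t$ gives $T=M(t)$. Up to scale, the definition also covers increments of $M$ and all finite linear combinations of its values. We linearize $T$ by means of

$$\bar h(x)=E_xh(x),\qquad R=T-ET+(F-G)\bar h,$$

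and write $\bar h_u,R_u$ when $\eta=\delta_u$.

**Lemma 5** *If $\varepsilon\le1/5$, then*

$$s\lesssim w,\qquad\|\bar h\|_2^2\lesssim\theta w^2,\qquad\|\bar h\|_4^2\lesssim\theta^{3/2}w^2\lambda,$$

$$E\int(h-\bar h)^2dF\lesssim\theta w^2\mu^2,\qquad ER^2\lesssim w^2\mu^2.$$

**Proof** By Minkowski's inequality, Lemma 2(ii)-(iii) holds for $h$ and for $K=\int K_u\,\eta(du)$. By (9), $s^2\le\theta^{-1}E\int h^2dF$. By (6) and Jensen's inequality, $\|\bar h\|_p^p\le E\int|h|^pdF$. The first three bounds now follow from Lemma 1 and (5).

Apply (9) under $E_x$ to $h(x)$, and use (6) twice:

$$E\int(h-\bar h)^2dF=\int E_x(h(x)-\bar h(x))^2\,G(dx)\le\frac1{\theta+1}E\iint K^2dF\,dF\lesssim\theta w^2\mu^2.$$

Finally, $R$ has mean zero and gradient $\bar h-h$, so (9) gives the last bound. □

**Proposition 1** *If $\lambda\le1/5$ and $s>0$, the posterior law $\mathcal L(T)$ satisfies*

$$d_{TV}\big(\mathcal L(T),N(ET,s^2)\big)\le C\lambda\,\frac{w^2}{s^2},$$

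*where $C$ is an absolute constant.*

**Proof** Let $W=(T-ET)/s$. By Stein's method (Nourdin and Peccati (2012), Section 3.3), the distance is at most the supremum of $|E[\psi'(W)-W\psi(W)]|$ over continuously differentiable $\psi$ with $|\psi|\le\sqrt{\pi/2}$ and $|\psi'|\le2$.

Put $V=\theta^{-1}\operatorname{Cov}_F(\bar h,h)$. Formula (8), with $\phi(F,x)=\bar h(x)\psi(W)$, gives

$$E[W\psi(W)]=s^{-1}E[R\psi(W)]+s^{-2}E[V\psi'(W)].\tag{16}$$

We show that $V$ is close to $s^2$. By Lemma 5 and the Cauchy-Schwarz inequality,

$$E|V-\theta^{-1}\operatorname{Var}_F\bar h|\lesssim w^2\mu.$$

Since $E((F-G)g)^2\le\|g\|_2^2/\theta$ for every bounded $g$,

$$E|\operatorname{Var}_F\bar h-\operatorname{Var}_G\bar h|\le\theta^{-1/2}\big(\|\bar h\|_4^2+2\|\bar h\|_2^2\big)\lesssim\theta w^2\lambda.$$

Hence $E|V-EV|\lesssim w^2\lambda$. Identity (16) also holds for $\psi(z)=z$, and then gives $|s^2-EV|\le s(ER^2)^{1/2}\lesssim w^2\mu$. Thus $E|V-s^2|\lesssim w^2\lambda$.

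By (16), the distance is $\lesssim w\mu/s+w^2\lambda/s^2$. The conclusion follows from $\mu\le\lambda$ and $s\lesssim w$. □

**Remark** The power of $\lambda$ cannot be increased. If $G$ is concentrated on $(t/2,\infty)$, then $M(t)=F(t)$ has the $\mathrm{Beta}(\theta p,\theta(1-p))$ law, with $p=G(t)$. For fixed $p\in(0,1)$, the quantities $\lambda,w,s$ all have order $\theta^{-1/2}$. For $p\ne1/2$ so does the distance, because of the skewness term in the Stirling expansion of the beta density.

We next replace the posterior moments by quantities computed directly from $G$. Put

$$\chi=\min\{\rho\log(e\nu),\ \lambda^{1/3}\log\theta\}.$$

**Lemma 6** *If $\lambda\le1/5$, then for $0\le u\le t$,*

$$|EM(u)-\widetilde M_n(u)|+\theta^{-1/2}\|\bar h_u-\tilde h_u\|_2\lesssim w\chi.$$

**Proof** Let $L=\log(e\nu)$, $F_r=(1-r)G+rF$ and $b_j(u)=EU^{*j}(u)-\widetilde U^{*j}(u)$. Let $K^{j,r}(x,x')$ be the value of $j(j+1)\Delta_x\Delta_{x'}U^{*(j+2)}(u)$ at $F_r$. Differentiating in $r$ and using (8),

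$$b_j(u)=\frac1\theta\int_0^1rE\Big[\int K^{j,r}(x,x)\,F(dx)-\iint K^{j,r}dF\,dF\Big]dr.\tag{17}$$

We have $m_1(F_r)\ge\min\{m_1,m_1(F)\}$ and $m_i(F_r)\le m_i+m_i(F)$, so the bounds of Lemma 1 extend to $F_r$. Logarithms are handled by $\log(e\nu(F_r))\le L+\nu(F_r)/\nu$.

By (13), $|K^{j,r}(x,x')|\lesssim\nu(F_r)^{j+1}\omega_r(x)$ for $j=1,2$, where $\omega_r$ is computed from $F_r$. Since $rF\le F_r$, (17) gives $|b_j(u)|\lesssim\nu^{j+1}L/\theta$. In particular $|b_1(u)|\lesssim w\rho L$.

By (7), $|\bar h_u(x)-Eh_u(x)|\lesssim\nu^3/\theta$, while $Eh_u(x)-\tilde h_u(x)=b_2(u)-b_2(u-x)$. Thus $|\bar h_u-\tilde h_u|\lesssim\nu^3L/\theta$ everywhere. Both functions are non-negative, and by (6) and (12) their $G$-integrals are $\lesssim\nu$. Hence

$$\|\bar h_u-\tilde h_u\|_2^2\lesssim\nu^4L/\theta=\theta w^2\rho^2L.$$

This proves the lemma with $\rho L$ in place of $\chi$.

Note that $\nu=\theta\varepsilon\rho$, so that $L\lesssim\log\theta$ whenever $\rho\le\mu^{-1/2}$. It therefore remains to prove the bound $w\lambda^{1/3}\log\theta$ when $\rho>\lambda^{1/3}$.

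Consider first the norm. By Lemma 2(i), (6), Jensen's inequality and Lemma 1, both functions

$$\tilde h_u(x)-uy/m_1^2\qquad\text{and}\qquad\bar h_u(x)-uyE_xm_1(F)^{-2}$$

have squared norm $\lesssim tm_3/m_1^4\le\theta w^2\lambda/\rho$. Under $E_x$, the variable $m_1(F)$ has mean $(\theta m_1+y)/(\theta+1)$ and variance at most $(\theta m_2+y^2)/\theta^2$. The Cauchy-Schwarz inequality and Lemma 1 then give

$$|m_1^2E_xm_1(F)^{-2}-1|\lesssim\varepsilon+y/(\theta m_1).$$

After multiplication by $ty/m_1^2$, the right side has norm at most $\theta^{1/2}w\varepsilon(1+\lambda)$. Therefore

$$\theta^{-1/2}\|\bar h_u-\tilde h_u\|_2\lesssim w\big((\lambda/\rho)^{1/2}+\varepsilon\big)\lesssim w\lambda^{1/3}.$$

Consider now $b_1(u)$. Formula (8), with $\phi(F,x)=y(x)/m_1(F)$, gives $|1-m_1Em_1(F)^{-1}|\le E\kappa(F)/\theta\lesssim\varepsilon^2$. By (11),

$$|b_1(u)|\lesssim\nu\varepsilon^2+\kappa=w(\varepsilon+1/\rho),$$

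which is $\lesssim w\mu^{1/2}$ if $\rho>\mu^{-1/2}$.

If $\rho\le\mu^{-1/2}$, return to (17). By Lemma 2(iii), $E\|K^{1,r}\|^2_{L^2(F_r\otimes F_r)}\lesssim\theta^2w^2\mu^2$. Lemma 4, applied to $F_r$ with $\delta=\mu$, gives

$$rE\int|K^{1,r}(x,x)|\,F(dx)\lesssim\mu\nu^2L+\theta w(\mu L)^{1/2}.$$

Moreover $rE\iint|K^{1,r}|\,dF\,dF\lesssim\min\{\nu^2L,\ \theta w\mu/r\}$. Splitting the integral of this term at $r=\mu$, we obtain

$$|b_1(u)|\lesssim w\big(\mu\rho L+(\mu L)^{1/2}+\mu\log(1/\mu)\big)\lesssim w\mu^{1/2}\log\theta.$$

Since $\mu^{1/2}\le\lambda^{1/3}$, the proof is complete. □

For a Brownian bridge $B$, define

$$\mathbb G_n(u)=\sum_{k=1}^\infty k\int_{[0,u]}B(G(u-z))\,dG^{*(k-1)}(z).\tag{18}$$

Let $\sigma^2=\theta^{-1}\operatorname{Var}_G\tilde h$, which is the variance of $\theta^{-1/2}\int\mathbb G_n\,d\eta$.

**Proposition 2** *Assume $\lambda\le1/5$.*

(i) *If $\sigma>0$, then $d_{TV}\big(\mathcal L(T),N(\int\widetilde M_n\,d\eta,\sigma^2)\big)\lesssim\chi w^2/\sigma^2$.*

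(ii) *The posterior process and $B$ can be constructed on one probability space so that*

$$E\sup_{0\le u\le t}\big|M(u)-\widetilde M_n(u)-\theta^{-1/2}\mathbb G_n(u)\big|\lesssim w\lambda^{1/3}\log^{3/2}(\theta\nu).$$

**Proof** The variance of $(F-G)\bar h$ is $\operatorname{Var}_G\bar h/(\theta+1)$. Lemmas 5 and 6 give

$$\Big|ET-\int\widetilde M_n\,d\eta\Big|+|s-\sigma|\le C_1w\chi$$

for an absolute constant $C_1$, and Lemma 2 gives $\sigma\lesssim w$. If $C_1w\chi>\sigma/2$, claim (i) is trivial. Otherwise $s\ge\sigma/2$, and the two Gaussian laws are at distance $\lesssim w\chi/\sigma$. Then (i) follows from Proposition 1.

For (ii) we use a Hungarian construction, as in Lo (1987) and Ray and van der Vaart (2021). Let $\Gamma_r$, $r\ge0$, be a standard gamma process. Put $H(p)=\Gamma_{\theta p}/\Gamma_\theta$ and $F=H\circ G$. By Komlós *et al.* (1975) there is a Brownian motion $W_r$ with $E\sup_{r\le\theta}|\Gamma_r-r-W_r|\lesssim\log\theta$. Their theorem concerns integer times, and the oscillations over unit intervals add $O(\log\theta)$. Let $B(p)=\theta^{-1/2}(W_{\theta p}-pW_\theta)$. Doob's inequality and the independence of $H$ and $\Gamma_\theta$ give, for $0\le q\le1$,

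$$E\sup_{p\ge1-q}\big\{(H(p)-p)^2+B(p)^2/\theta\big\}\lesssim q/\theta.\tag{19}$$

Since $\theta(H(p)-p)=\Gamma_{\theta p}-p\Gamma_\theta-(H(p)-p)(\Gamma_\theta-\theta)$, we also have

$$E\sup_p|H(p)-p-\theta^{-1/2}B(p)|\lesssim\theta^{-1}\log\theta.\tag{20}$$

For a bounded non-decreasing $g\ge0$, let $p_r=G\{g\le r\}$. Then a.s. $-(F-G)g=\int_0^\infty(H(p_r)-p_r)\,dr$. Define

$$Y(g)=\theta^{-1/2}\int_0^\infty B(p_r)\,dr.$$

These variables are jointly Gaussian and centred, with covariances $\theta^{-1}\operatorname{Cov}_G(g,g')$. Moreover $Y(\tilde h_u)=\theta^{-1/2}\mathbb G_n(u)$.

The functions $\bar h_u$ are non-decreasing. Indeed, (7) and (12) give

$$\bar h_u(x)=\theta EU(u)-(\theta-1)E_xU(u),$$

and moving the atom of $F=(1-\beta)F'+\beta\delta_x$ to the right cannot increase $U(u)$. In the same representation, $m_1(F)\ge(1-\beta)m_1(F')$ and $m_2(F)/m_1(F)\le y(x)+m_2(F')/m_1(F')$. Thus (13) and Lemma 1 give $\bar h_u\le C_2\nu(y/m_1+\kappa)$, with $C_2$ absolute.

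By right continuity and monotone convergence, it suffices to prove (ii) with $u$ restricted to an arbitrary finite set. Let $b=(\theta m_2\lambda)^{1/2}$. In the integrals over $r$, use (20) for $r\le C_2\nu(b/m_1+\kappa)$. For larger $r$, use (19) and $G\{y>z\}\le m_4/z^4$. The result is

$$E\max_u|(F-G)\bar h_u+Y(\bar h_u)|\lesssim\nu\Big(\frac b{m_1}+\kappa\Big)\frac{\log\theta}\theta+\frac\nu{m_1b}\Big(\frac{m_4}\theta\Big)^{1/2}\lesssim w\lambda^{1/2}\log\theta.\tag{21}$$

Divide the finite set into blocks of consecutive points, on each of which $EM$ varies by at most $w\lambda^{1/3}$. Since $EM(t)\lesssim\nu$, this can be done with $J\lesssim\varepsilon^{-1}\lambda^{-1/3}$ blocks. Let $v$ range over their endpoints. By Lemma 5 and (4), $E\max_v|R_v|\lesssim J^{1/2}w\mu\lesssim w\lambda^{1/3}$. With $M^\circ=M-EM$ and $d=w\lambda^{1/3}\log\theta$, (21) then gives

$$E\max_v|M^\circ(v)-Y(\bar h_v)|\lesssim d.$$

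If $u$ lies in a block with endpoints $v'\le v''$, monotonicity of $M$ gives

$$M^\circ(v')-w\lambda^{1/3}\le M^\circ(u)\le M^\circ(v'')+w\lambda^{1/3}.$$

Also $|EM-\widetilde M_n|\lesssim d$ by Lemma 6. So it remains to bound the maximum of $|Y(\bar h_v)-Y(\tilde h_u)|$ over the pairs in which $v$ is an endpoint of the block containing $u$.

For such a pair, monotonicity gives $E|M^\circ(u)-M^\circ(v)|\le2w\lambda^{1/3}$. By (21) and Lemmas 5 and 6, the Gaussian variable $Y(\bar h_v)-Y(\tilde h_u)$ has mean absolute value $\lesssim d$, and hence standard deviation $\lesssim d$. For $u<u'$,

$$\operatorname{Var}\big(Y(\tilde h_{u'})-Y(\tilde h_u)\big)\le4\nu^2\theta^{-1}\big[(\widetilde U^{*2}*G)(u')-(\widetilde U^{*2}*G)(u)\big].$$

The family of differences can therefore be covered by $2J(1+16\nu^4/(\theta r^2))$ balls of radius $r$ in $L^2$. Since $J\lesssim\theta$ and $d\ge1/\theta$, the entropy bound of Dudley (1967) shows that its expected maximum is $\lesssim d\log^{1/2}(\theta\nu)$. This proves (ii). □

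**Remark** If $k\ge25$ observations exceed $t$, then $\lambda\le\rho\le k^{-1/2}$ and $\nu\le\theta$, whatever the prior. The bound in (ii) is then $\lesssim wk^{-1/6}\log^{3/2}\theta$.

## 5 Bernstein-von Mises theorems for fixed and growing horizons

We now let $n\to\infty$ with $a$ and $\pi$ fixed. The following conditions are used.

*A*1. The observations are i.i.d. with a law $F_0$ on $[0,\infty)$ such that $F_0(0)<1$.

*A*2. The law $F_0$ is not a point mass, and $\int x^4\,d\pi(x)<\infty$.

We begin with a fixed horizon. Let $\mathbb G_0$ be the process (18) with $F_0$ in place of $G$.

**Proposition 3** *Assume A1 and fix $t>0$. For almost every sequence of observations, the posterior law of $\sqrt n(M-\widetilde M_n)$ converges weakly in $D[0,t]$ to the law of $\mathbb G_0$. If $\eta$ is fixed and $\int\mathbb G_0\,d\eta$ has positive variance, the distance in Proposition 2(i) is $O(n^{-1/2})$ a.s.*

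**Proof** By the strong law, $\nu$ is bounded and $\lambda,\rho,w$ have exact order $n^{-1/2}$. In view of Proposition 2, it is enough to check that $\mathbb G_n\to\mathbb G_0$ uniformly on $[0,t]$, for each continuous path $B$.

By the Glivenko-Cantelli theorem, $G\to F_0$ and hence $B\circ G\to B\circ F_0$ uniformly. Let $U_0=\sum_{k\ge0}F_0^{*k}$. The identity $\widetilde U-U_0=\widetilde U*U_0*(G-F_0)$ shows that $\widetilde U^{*2}\to U_0^{*2}$ uniformly on $[0,t]$. It remains to approximate $B\circ F_0$ uniformly on $[0,t]$ by step functions. □

For growing horizons a uniform lower bound on the variance is required. In the rest of this section $T=M(t)$.

**Lemma 7** *Under A1 and A2 there are positive constants $t_0$, $c$ and $\mu_0\le1/5$, depending only on $F_0$, with the following property. Almost surely, for all large $n$, we have $s\ge cw$ at every $t\ge t_0$ for which $\mu\le\mu_0$.*

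**Proof** Suppose $\mu\le1/5$. By (8), $\operatorname{Cov}(m_1(F),M(t))=-\theta^{-1}E\operatorname{Cov}_F(y,h_t)$. Since $\operatorname{Var}m_1(F)\le m_2/\theta$, it follows that

$$s/w\ge E\operatorname{Cov}_F(y,h_t)/(t\kappa).$$

By (6) and two applications of Jensen's inequality,

$$E\kappa(F)\ge\int\frac{y^2}{(m_1+y/\theta)^2}\,dG\ge\frac\kappa{(1+\mu^2)^2}.$$

Lemma 3, (11) and (12) give $\operatorname{Cov}_F(y,h_t)\ge c_1t\kappa(F)-2t$, with $c_1>0$ absolute. Lemma 2(i) compares the same covariance with $t(\kappa(F)-1)$. Taking expectations, with Lemma 1 for the error term, we obtain the two bounds

$$\frac sw\ge\frac{c_1}4-\frac2\kappa,\qquad\frac sw\ge\frac1{(1+\mu^2)^2}-\frac1\kappa-C_3\Big(\frac{m_3}{tm_2}\Big)^{1/2},\tag{22}$$

with $C_3$ absolute. For any law, $\kappa$ is non-decreasing in $t$, because its derivative is a non-negative multiple of $tm_1-m_2$.

If $\int x^2dF_0=\infty$, then $\kappa(F_0)\to\infty$ as $t\to\infty$, since $m_1(F_0)\le z+\{m_2(F_0)(1-F_0(z))\}^{1/2}$ for every $z$. Choose $t_0$ at which $\kappa(F_0)>16/c_1$. The strong law at $t_0$ and the first bound in (22) give the claim.

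If $\int x^2dF_0<\infty$, then $\kappa(F_0)$ tends to a limit greater than one, by A2. For $t\ge t_0$,

$$\frac{m_3}{tm_2}\le\frac{\int x^2\min\{1,x/t_0\}\,dG}{\int(x\wedge t_0)^2\,dG}.$$

The a.s. limit of the right side is arbitrarily small for large $t_0$. Choose $t_0$ large and then $\mu_0$ small, and use the second bound in (22). □

Some threshold is unavoidable: if $F_0$ and $\pi$ are concentrated on $[1,1.1]$, then $M(1.5)=1$ with posterior probability one.

Let $d_n(t)$ be the total variation distance between the posterior law of $M(t)$ and the Gaussian law with the same mean and variance. Put $d_n(t)=1$ if the variance is zero or not finite. The main result of the paper is the following; $q_n$ is the ratio (2).

**Proposition 4** *Assume A1 and A2, and let $t_0$ be as in Lemma 7. There is a constant $C_0$, depending only on $F_0$, such that for almost every sequence of observations and all large $n$,*

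$$d_n(t)\le C_0\lambda\qquad\text{for every }t\ge t_0.\tag{23}$$

*Moreover, for almost every sequence of observations, the following are equivalent for every choice of horizons $t_n\ge t_0$, possibly depending on the data:*

(i) $q_n(t_n)\to0$;

(ii) $d_n(t_n)\to0$;

(iii) *for some numbers $c_n$ and $v_n>0$, the posterior law of $(M(t_n)-c_n)/v_n$ converges weakly to $N(0,1)$.*

*On the same set of sequences, the equivalence holds along every subsequence.*

**Proof** Inequality (23) follows from Proposition 1 and Lemma 7 when $\lambda\le\mu_0$, and is trivial otherwise.

Write $y_i=X_i\wedge t_n$. By the strong law at $t_0$, the sums $\sum_iy_i^j$, $1\le j\le4$, grow at least linearly in $n$. By A2, $\alpha(y^j)=\sum_iy_i^j+O(1)$. Hence $\lambda^2\le q_n(t_n)+O(n^{-2})$, and (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) fails, and pass to a subsequence on which $q_n(t_n)\ge\delta>0$. We find a further subsequence on which an affine function of $M(t_n)$ has a limit law that is neither degenerate nor Gaussian. By the convergence of types theorem, this excludes (iii).

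Let $x^*$ be the largest observation and $y^*=x^*\wedge t_n$. Write $F=\Gamma/\Gamma(1)$ as in Lemma 1. Then $\Gamma=\Gamma'+\mathcal E\delta_{x^*}$, where $\mathcal E$ is a standard exponential variable independent of the random measure $\Gamma'$. Also $\Gamma(1)/\theta\to1$ in probability. After passing to a subsequence, one of two cases occurs.

*Case 1: $y^*/\alpha(y)\ge\delta'>0$.* The variable $\Gamma(y)/\alpha(y)$ has mean one and is at least $\delta'\mathcal E$. By (11),

$$\frac{\Gamma(1)}\theta\,\frac{\alpha(y)}{\Gamma(y)}\le\frac{1+M(t_n)}\nu\le2\,\frac{\Gamma(1)}\theta\,\frac{\alpha(y)}{\Gamma(y)}.$$

So $(1+M(t_n))/\nu$ is tight. Each of its limit laws is concentrated on $[0,\infty)$, and gives positive mass both to $[0,1/8]$ and to $[1/4,\infty)$. Such a law is neither degenerate nor Gaussian.

*Case 2: $y^*/\alpha(y)\to0$.* Now $\mu^2\le y^*/\alpha(y)+o(1)\to0$. Let $g=\bar h-G\bar h$. By Lemma 5, $\Gamma(g)/(\theta w)$ has mean zero and bounded variance $\alpha(g^2)/(\theta w)^2$, and

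$$\frac{EM(t_n)-M(t_n)}w=\frac{g(x^*)}{\theta w}\,\mathcal E+\frac{\Gamma'(g)}{\theta w}+o_P(1).\tag{24}$$

The coefficient of $\mathcal E$ is bounded, because $g(x^*)^2\le\alpha(g^2)$. To bound it from below, use Lemma 3:

$$\bar h(x^*)\ge\frac{t_ny^*}4E_{x^*}m_1(F)^{-2}-\frac{t_n}2E_{x^*}\big[m_2(F)m_1(F)^{-3}\big].$$

Since $\alpha\le\alpha+\delta_{x^*}\le2\alpha$, the extra observation changes each $m_j$ by a factor between $1/2$ and $2$. Apply Jensen's inequality to the first term, and Lemma 1 for the enlarged sample to the second. As $G\bar h\lesssim\nu$, we obtain $g(x^*)\ge\nu y^*/(16m_1)-C_4\nu\kappa$, with $C_4$ absolute. For large $n$ we have $y^*\ge(\delta\theta m_2/2)^{1/2}$, and so

$$\frac{g(x^*)}{\theta w}\ge\frac{(\delta/2)^{1/2}}{16}-C_4\varepsilon,\qquad\varepsilon\to0.$$

Along a further subsequence, (24) therefore converges in law to a positive multiple of $\mathcal E$ plus an independent variable. Its right tail is at least exponential, so it is neither degenerate nor Gaussian.

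All these arguments apply unchanged along any subsequence. □

The criterion can be translated into conditions on $F_0$.

**Proposition 5** *Assume A1 and A2, and let $D_n=\sup_{t\ge t_0}d_n(t)$.*

(i) *$D_n\to0$ in probability if and only if $z\mapsto\int_{[0,z]}x^2dF_0$ is slowly varying, that is, $F_0$ is in the domain of attraction of the normal law.*

(ii) *$D_n\to0$ a.s. if and only if $\int x^2dF_0<\infty$.*

(iii) *If $\int x^4dF_0<\infty$, then $D_n=O(n^{-1/2})$ a.s.*

(iv) *Let $1-F_0$ be regularly varying with index $-\gamma$, $0\le\gamma<2$, and let $t_n\ge t_0$ be non-random. Then $d_n(t_n)\to0$ in probability if and only if $n(1-F_0(t_n))\to\infty$.*

**Proof** Each ratio $(X_i\wedge t)/(x^*\wedge t)$ is non-increasing in $t$. So $q_n(t)$ is non-decreasing, and for $t\ge x^*$ it equals $q_n(\infty)=\max_iX_i^2/\sum_iX_i^2$. By Proposition 4, on a set of probability one, $D_n$ and $q_n(\infty)$ tend to zero along the same subsequences. Their convergence to zero is therefore equivalent, both a.s. and in probability.

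For non-negative i.i.d. variables, not a.s. zero, the ratio of the maximum to the sum tends to zero in probability if and only if the truncated mean is slowly varying. It tends to zero a.s. if and only if the mean is finite (O'Brien (1980)). Applied to $X_i^2$, this proves (i) and (ii).

For (iii), use (23) and $\sup_{t\ge t_0}\lambda\le\alpha(x^4)^{1/2}/\alpha((x\wedge t_0)^2)$.

For (iv), it is likewise enough to decide when $q_n(t_n)\to0$ in probability. The condition is sufficient because $q_n(t)\le1/\#\{i:X_i>t\}$. Conversely, suppose that $n(1-F_0(t_n))\le A$ along a subsequence. By regular variation there are $z_n\to\infty$ with $n(1-F_0(z_n))\to A+1$, and eventually $z_n\le t_n$ along that subsequence. Karamata's theorem gives

$$\int(x\wedge z_n)^2\,dF_0\sim\frac2{2-\gamma}\,z_n^2(1-F_0(z_n)),$$

so $\sum_i(X_i\wedge z_n)^2=O_P(z_n^2)$. The probability that some observation exceeds $z_n$ tends to $1-e^{-A-1}>0$. Hence $q_n(z_n)$, and with it $q_n(t_n)$, does not tend to zero in probability along the subsequence. □

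## 6 Conclusions

Under A1 and A2, and beyond the threshold $t_0$, the observable ratio (2) decides whether the posterior law of $M(t)$ is asymptotically Gaussian. When it is, convergence holds in total variation. With finite variance all such horizons are admissible. With a regularly varying tail of index $-\gamma$, $\gamma<2$, the admissible horizons are those exceeded by a diverging expected number of observations. When the ratio does not vanish, no choice of centring and scale gives a Gaussian limit, and the posterior should be simulated instead.

The exact criterion concerns the law of $M(t)$, and the approximating Gaussian law uses the posterior mean and variance. At long horizons, the bounds of Proposition 2 for plug-in parameters and for whole paths lose a power of $\lambda$ and logarithmic factors; we do not claim that they are sharp. The frequentist coverage of credible sets at growing horizons has not been studied here.

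## References

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, **143**, 1–40.

Conti, P. L. and Muliere, P. (n.d.). Predictive Bayesian nonparametric renewal function estimation. Manuscript.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, **1**, 290–330.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, **1**, 209–230.

Flint, I. and Torrisi, G. L. (2023). An integration by parts formula for functionals of the Dirichlet-Ferguson measure, and applications. *Potential Analysis*, **58**, 703–730.

Frees, E. W. (1986). Nonparametric renewal function estimation. *The Annals of Statistics*, **14**, 1366–1378.

Grübel, R. and Pitts, S. M. (1993). Nonparametric estimation in renewal theory I: the empirical renewal function. *The Annals of Statistics*, **21**, 1431–1451.

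Harel, M., O'Cinneide, C. A., and Schneider, H. (1995). Asymptotics of the sample renewal function. *Journal of Mathematical Analysis and Applications*, **189**, 240–255.

Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. verw. Gebiete*, **32**, 111–131.

Last, G. and Picker, B. (2026). Stochastic analysis for the Dirichlet-Ferguson process. arXiv:2603.07104.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *The Annals of Statistics*, **15**, 360–375.

Lorden, G. (1970). On excess over the boundary. *The Annals of Mathematical Statistics*, **41**, 520–527.

Markovich, N. M. and Krieger, U. R. (2006). Nonparametric estimation of the renewal function by empirical data. *Stochastic Models*, **22**, 175–199.

Necir, A., Rassoul, A., and Meraghni, D. (2010). POT-based estimation of the renewal function of interoccurrence times of heavy-tailed risks. *Journal of Probability and Statistics*, Article ID 965672.

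Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge University Press, Cambridge.

O'Brien, G. L. (1980). A limit theorem for sample maxima and heavy branches in Galton-Watson trees. *Journal of Applied Probability*, **17**, 539–545.

Ray, K. and van der Vaart, A. (2021). On the Bernstein-von Mises theorem for the Dirichlet process. *Electronic Journal of Statistics*, **15**, 2224–2246.

Rosa, P. (2026). Semiparametric Bernstein-von Mises theorems from Stein's method. arXiv:2609.37939.

Stannat, W. (2000). On the validity of the log-Sobolev inequality for symmetric Fleming-Viot operators. *The Annals of Probability*, **28**, 667–684.
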